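# Optimality and Round Complexity of the Tilted Empirical Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Aminian et al. (2025) bound the excess risk of tilted empirical risk minimization (TERM) for losses with a bounded $(1+\epsilon)$-th moment, with and without distribution shift. We ask whether a different training objective could do better, and how much is gained by training again. We allow a learner $r$ rounds. In each round it may minimize many arbitrary data-dependent objectives over a hypothesis class that it cannot otherwise inspect. Under a Bernstein condition, we determine the optimal worst-case rate for every $r$. It is attained by running TERM $r$ times, each time measuring the loss relative to the previous solution.

For finite-variance losses under the usual Bernstein condition, the rate is $(\tau+\log|\mathcal H|/n)^{1-3^{-r}}$ up to a logarithmic factor, where $\tau$ is the size of the shift. For large classes and fixed $r$, we determine that factor too. Thus one run of TERM is optimal among all objectives, yet no objective is minimax optimal, and parallel tuning does not close the gap. The minimax rate requires $(1+o(1))\log_3\log n$ sequential rounds, and this many suffice. The same hierarchy holds in well-specified least-squares regression, even when the trained models may be combined arbitrarily.

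## 1 Introduction

A common response to heavy tails and outliers is to change the training objective. The tilted empirical risk (TER) of Li et al. (2021) is one such change. The Huber loss, trimmed losses, and Catoni or median-of-means risk estimates are others. For negative tilt, Aminian et al. (2025) prove that TERM has excess risk $O(n^{-\epsilon/(1+\epsilon)})$. They also identify a trade-off between robustness and generalization, and use it to select the tilt.

Their work leaves open whether this trade-off is particular to tilting. The question matters most when fast rates are possible. There, the known optimal procedures compare hypotheses in pairs (Lugosi and Mendelson, 2020), and are not minimizations of a single objective that a training routine could carry out.

We show that every objective faces the trade-off, and that retraining removes it at an exactly computable speed. The contributions are:

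- In Section 3, we analyze iterated TERM and obtain an explicit exponent $\theta_r$ after $r$ rounds.
- In Section 4, we prove the main result: no learner with $r$ rounds of training has a better exponent, whatever objectives it uses, even with $\exp(n^{\Omega(1)})$ training runs per round. This determines the number of rounds needed for the minimax rate, including the leading constant.
- In Section 5, we prove the same hierarchy for least squares with heavy-tailed responses. That lower bound needs no distribution shift and allows an arbitrary output, so it also covers ensembles.

## 2 Preliminaries

**Notations:** Logarithms are natural, $[m]=\{1,\dots,m\}$, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Fix $\epsilon\in(0,1]$ and $\beta\in[0,1]$, and put

$$
p=1+\epsilon,\qquad \theta=\frac{\epsilon}{p-\beta},\qquad q=\frac{\epsilon\beta}{p^2-\beta},\qquad \theta_r=\theta(1-q^r),\qquad\theta_0=0 .
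$$

Direct computation gives

$$
\theta\le1,\qquad q\le\frac1{2+\epsilon},\qquad \frac{\theta\beta}{p}=\frac q{1-q}. \tag{1}
$$

For $\epsilon=\beta=1$ we have $\theta_r=1-3^{-r}$. Unless stated otherwise, the positive constants $c,C,n_0$ depend only on $\epsilon$ and $\beta$.

### 2.1 Problem Formulation

A loss is a function $\ell:\mathcal U\times\mathcal Z\to[0,\infty)$, where $\mathcal U$ is an ambient set of predictors. The hypothesis class $\mathcal H\subset\mathcal U$ is finite unless stated otherwise. Performance is measured under a distribution $\mu$. The training set $\hat S=(\hat Z_i)_{i\le n}$ is i.i.d. from a distribution $\tilde\mu$ with $\mathrm{TV}(\mu,\tilde\mu)\le\tau$.

**Learning Algorithms:** A *training run* receives any function $F:\mathcal U\to\mathbb R$ and returns its minimizer over $\mathcal H$. Ties are broken by a fixed order on $\mathcal U$.

**Definition 2.1.** An *$(r,K)$-learner* knows $\ell$, $\hat S$ and all numerical parameters, but accesses $\mathcal H$ only through training runs. In each of $r$ rounds it submits $K$ objectives. These may depend arbitrarily on $\hat S$, on a random seed, and on the results of earlier rounds. It then outputs a predictor $\hat h$.

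An objective need not be a sum over observations. It may inspect the predictor away from the sample, and so may include any regularizer. Computation is unrestricted. TERM is a $(1,1)$-learner, while a cross-validated grid search over tilts, losses and penalties is a $(1,K)$-learner.

### 2.2 Risk Functions

The population risk and the TER with tilt $\gamma<0$ are

$$
\mathrm R(h,\mu)=\mathbb E_\mu\ell(h,Z),\qquad 
\widehat{\mathrm R}_\gamma(h,\hat S;\ell)=\frac1\gamma\log\Big(\frac1n\sum_{i=1}^n e^{\gamma\ell(h,\hat Z_i)}\Big).
$$

We assume that risks are finite on $\mathcal H$. Let $h^*$ minimize the risk over $\mathcal H$, and write $\mathfrak E(h)=\mathrm R(h,\mu)-\mathrm R(h^*,\mu)$. Until Section 5 nothing is assumed about predictors outside $\mathcal H$, and we set $\mathfrak E(h)=\infty$ for them.

## 3 Excess Risk Bounds for Iterated TERM

We use the $L_p$ form of the Bernstein condition of Bartlett and Mendelson (2006).

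**Assumption 3.1 (Moment and Bernstein condition).** We have $\mathbb E_\mu\ell(h^*,Z)^p\le1$, and

$$
\mathbb E_\mu|\ell(h,Z)-\ell(h^*,Z)|^p\le\mathfrak E(h)^\beta\qquad\text{for all }h\in\mathcal H .
$$

If both inequalities hold with an extra factor $\kappa\ge1$ on the right, dividing the loss by $\kappa^{1/\epsilon}$ removes it. In particular, the uniform moment assumption of Aminian et al. (2025) implies the case $\beta=0$. By Jensen's inequality, Assumption 3.1 forces $\mathfrak E\le1$ on $\mathcal H$. No moments are assumed under $\tilde\mu$.

Given $\lambda\in(0,1]$, *iterated TERM* uses the tilts $\gamma_j=-8^{-1/\epsilon}\lambda^{1-\theta_j}$ and computes

$$
\hat h_j\in\arg\min_{h\in\mathcal H}\widehat{\mathrm R}_{\gamma_j}(h,\hat S;\ell_j),\qquad j=1,\dots,r,
$$

where

$$
\ell_1=\ell,\qquad \ell_j(h,z)=\max\{\ell(h,z)-\ell(\hat h_{j-1},z),\ 1/\gamma_j\}\quad(j\ge2).
$$

This is an $(r,1)$-learner whose first round is ordinary TERM. Subtracting the loss of a good predictor reduces the bias caused by tilting, which permits a stronger tilt in the next round. Proofs for this section are in Appendix B.

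### 3.1 Uniform Bounds

**Theorem 3.2.** Let Assumption 3.1 hold, and let $\log|\mathcal H|\le L$ and $\delta\in(0,1)$. Suppose that $\lambda\in(0,1]$ satisfies

$$
\lambda\ge112\cdot8^{1/\epsilon}\left(\tau+\frac{\log(2r/\delta)}n+\frac{L}{n\,(1+\epsilon q^r\log(1/\lambda))}\right). \tag{2}
$$

Then, with probability at least $1-\delta$, we have $\mathfrak E(\hat h_j)\le\lambda^{\theta_j}$ for all $j\le r$.

**Convergence rate:** For $\beta=0$, every $\theta_r$ equals $\epsilon/(1+\epsilon)$, the exponent of Aminian et al. (2025). For $\beta>0$, every round improves the exponent. When $\epsilon=\beta=1$, the successive exponents are $2/3,\ 8/9,\ 26/27,\dots$

### 3.2 Rademacher Complexity Bounds

The cardinality can be replaced by a local complexity. Suppose that $n'=n/r$ is an integer, and let $\sigma_i$ be independent uniform signs. Let $\bar\Delta$ be such that, for $Z_i$ i.i.d. from $\mu$ and every $\Delta\ge\bar\Delta$,

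$$
\mathbb E\sup_{\mathfrak E(h)\le\Delta}\frac1{n'}\sum_{i=1}^{n'}\sigma_i\big(\ell(h,Z_i)-\ell(h^*,Z_i)\big)\le\frac{\Delta}{200}.
$$

**Theorem 3.3.** Let Assumption 3.1 hold for a countable class in which the required minimizers exist. Run each round on a fresh batch of $n'$ observations. If

$$
\lambda\ge C\Big(\tau+\frac{\log(4r/\delta)}{n'}\Big)\qquad\text{and}\qquad\lambda^{\theta_r}\ge\bar\Delta,
$$

then $\mathfrak E(\hat h_r)\le\lambda^{\theta_r}$ with probability at least $1-\delta$.

## 4 Optimality of Iterated TERM

An *$(L,\tau)$-instance* is a triple $(\mathcal H,\mu,\tilde\mu)$ that satisfies Assumption 3.1, $\log|\mathcal H|\le L$ and $\mathrm{TV}(\mu,\tilde\mu)\le\tau$. We take $3\le L\le n$ and $\tau\le1/2$. Proofs for this section are in Appendix C.

We first record the benchmark for unrestricted learners, which follows from standard arguments.

**Proposition 4.1.** In each part there is a loss for which the statement holds for every learner, even one that knows $\mathcal H$.

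(a) On some $(L,\tau)$-instance, $\mathfrak E(\hat h)\ge c(\tau+L/n)^\theta$ with probability at least $1/2$.

(b) Let $2\le\log(1/\delta)\le n$. On some instance with two hypotheses and no shift, $\mathfrak E(\hat h)\ge c(\log(1/\delta)/n)^\theta$ with probability at least $\delta$.

Since $\theta_r\to\theta$, Theorem 3.2 shows that $\theta$ is the minimax exponent. Our main theorem shows that it cannot be approached any faster.

**Theorem 4.2 (Round hierarchy).** Let $n\ge n_0$ and $r,K\ge1$, and put $\lambda=\tau+L/(n\log n)$. Suppose that

$$
L^2\ge n\,\lambda^{1-q}\,\log(nK)\,\log^3n. \tag{3}
$$

Then there is a loss such that every $(r,K)$-learner satisfies, on some $(L,\tau)$-instance,

$$
\mathbb P\big(\mathfrak E(\hat h)\ge c\,\lambda^{\theta_r}\big)\ge\tfrac12 .
$$

Condition (3) asks that the class be rich. For polynomial $K$ and large $n$, it holds whenever $L\ge\sqrt n\log^3n$. If $\tau=0$, then $L\ge n^{1/3}$ suffices.

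Let $\mathfrak M_{r,K}$ be the infimum of those $\Delta$ with the following property: for every loss, some $(r,K)$-learner has $\mathfrak E(\hat h)\le\Delta$ with probability at least $3/4$ on every $(L,\tau)$-instance.

**Corollary 4.3.** Let $\beta>0$, let $L=n^\alpha$ with $1/2<\alpha<1$, and let $1\le K\le\exp(n^{\alpha-1/2})$.

(a) For each fixed $r$ and all large $n$, with constants independent of $n$, $\tau$ and $K$,

$$
\mathfrak M_{r,K}\asymp\Big(\tau+\frac{L}{n\log n}\Big)^{\theta(1-q^r)} .
$$

(b) Let $\tau\le L/n$. Then $\lceil\log\log n/\log(1/q)\rceil$ runs of TERM attain the minimax rate $(L/n)^\theta$ up to a constant. Coming within any fixed power of $\log n$ of this rate requires $(1-o(1))\log\log n/\log(1/q)$ rounds.

At high confidence, the hierarchy already appears in very small classes.

**Theorem 4.4.** Let $n\ge n_0$ and $\log^3n\le\log(1/\delta)\le n$, and put $\lambda=\log(1/\delta)/(n\log n)$. For each $r$ there is a loss such that every $(r,1)$-learner has $\mathfrak E(\hat h)\ge c\lambda^{\theta_r}$ with probability at least $\delta$, on some instance with no shift and $|\mathcal H|\le r+1$.

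**Robustness vs Generalization:** The obstruction resembles a Condorcet cycle. Suppose that a hypothesis has losses $0,1,\dots,m-1$ on $m$ equally frequent observations. Raise every loss by one, except the largest, which is reset to zero. If that observation is an outlier, the new hypothesis is worse than the old one, and is close enough to it to satisfy the Bernstein condition. After $m$ such steps we return to the starting point, so no objective ranks every step correctly.

A previously trained model reveals where on the cycle the class lies. It does so only up to its own error, and the construction can be repeated at that smaller scale.

**Data-driven choice of tilt:** In the setting of Corollary 4.3, selecting among $\exp(n^{\alpha-1/2})$ models trained in parallel gains at most a constant factor over one well-tuned run of TERM in the worst case. One further sequential run improves the exponent.

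## 5 The Least-Squares Problem with Heavy-Tailed Responses

The losses in Section 4 are designed for the lower bound. We now show that the squared loss has the same hierarchy.

**Assumption 5.1.** The observation is $Z=(X,Y)$, with $\mathbb E_\mu[|Y|^p\mid X]\le1$. The class $\mathcal H$ consists of functions into $[-1,1]$ and contains $h^*(x)=\mathbb E_\mu[Y\mid X=x]$.

In this section the learner may output any real-valued function. We set $\beta=p/2$, so that

$$
\theta_r=\frac{2\epsilon}{1+\epsilon}\left(1-\Big(\frac{\epsilon}{1+2\epsilon}\Big)^r\right).
$$

**Theorem 5.2.** (a) Let Assumption 5.1, $\log|\mathcal H|\le L$ and (2) hold. Apply iterated TERM to the loss $25^{-1/\epsilon}(h(x)^2-2yh(x)+2|y|)$. Then $\|\hat h_r-h^*\|^2_{L_2(\mu)}\le C\lambda^{\theta_r}$ with probability at least $1-\delta$.

(b) Let $n\ge n_0$, $\tau=0$ and $\lambda=L/(n\log n)$, and assume (3). For every $(r,K)$-learner there is a problem satisfying Assumption 5.1 and $\log|\mathcal H|\le L$ on which

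$$
\mathbb P\big(\|\hat h-h^*\|_{L_2(\mu)}^2\ge c\lambda^{\theta_r}\big)\ge\tfrac12 .
$$

This holds even when the law of $X$ is known.

Up to scale, the loss in (a) differs from the squared loss by a function of $y$ alone. Part (b) covers bagging, stacking and every other way of combining the trained models. The proof is in Appendix D.

## 6 Related Works

**Robust empirical risk minimization:** Brownlees et al. (2015) analyze minimizers of Catoni's risk estimate. The closest upper bounds are due to Mathieu and Minsker (2021). Under a Bernstein condition and two moments, their one-stage estimator has a local complexity term plus a remainder with exponent $2/3$, in both $1/n$ and the outlier fraction. Under four moments, they obtain a remainder with exponent $1$ from a two-stage estimator, with a constant that depends on the class and the distribution.

The exponent $2/3$ as an upper bound, and the idea of refitting around a preliminary estimate, are therefore theirs. Theorems 3.2 and 3.3 pass $2/3$ with only two moments. Theorem 4.2 shows that no one-stage method can do so in the worst case, and that no fixed number of stages reaches exponent $1$.

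**Lower bounds for particular objectives:** Han and Wellner (2019) show that least squares can be suboptimal under heavy tails. Fan et al. (2024) prove matching bounds for Huber-trained ReLU networks, in which the exponent $2/3$ appears for finite-variance noise. Their lower bound uses the ability of a rich class to fit a few outliers, and ours uses the same mechanism. Minsker (2020) compares direct and min-max robust minimization asymptotically. To our knowledge, no earlier bound covers arbitrary objectives or several rounds.

**Pairwise procedures:** Robust estimates of loss differences underlie the procedures of Audibert and Catoni (2011), Lugosi and Mendelson (2020) and Mendelson (2026). Li and Neykov (2026) obtain minimax rates for contaminated regression over star-shaped classes with a tree-based procedure. These methods work with the class directly, so our lower bounds do not apply to them.

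**Parallel complexity:** Hiding one layer of an instance per round is a standard scheme in lower bounds for parallel optimization and boosting (Nemirovski, 1994; Balkanski and Singer, 2018; Karbasi and Larsen, 2024). We follow this scheme. The new step is Lemma C.1, which hides a layer from the exact minimizer of an arbitrary objective.

## 7 Conclusion

Under heavy tails, the number of sequential training runs determines the achievable worst-case rate. With $r$ runs the optimal exponent is $\theta(1-q^r)$, and negative tilting attains it for every $r$. Without a Bernstein condition one run suffices. With one, order $\log\log n$ runs are necessary and sufficient.

## 8 Future Works

**Known Structure:** The lower bounds are worst-case over classes accessed through training runs. A particular class with known structure may need fewer rounds.

**Smaller Classes:** We do not determine the constant-confidence rate when (3) fails. Theorem 4.4 covers small classes only for $K=1$ and at high confidence.

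**Unknown Parameters:** The tilts depend on $\epsilon$, $\beta$, $\tau$, $L$ and the scale of the loss. We have not studied the cost of adapting to these.

# Appendix

## A Technical Tools

We use Hoeffding's and McDiarmid's inequalities (Boucheron et al., 2013). The latter concerns a function of $k$ independent variables that changes by at most $1$ when one variable changes. Each one-sided deviation of size $u$ from its mean has probability at most $e^{-2u^2/k}$.

**Lemma A.1.** If $M\sim\mathrm{Bin}(n,a)$, then $\mathbb P(M>2na+u)\le e^{-u}$.

*Proof.* Use $\mathbb Ee^M\le e^{(e-1)na}$ and Markov's inequality. ∎

The next lemma is a form of the classical blowing-up property.

**Lemma A.2.** Let $\nu,\nu'$ be product measures on $k$ coordinates whose corresponding marginals are within total variation $\vartheta$. Let $\nu(G)\ge\eta$. Then, with probability at least $1-\eta$, a draw from $\nu'$ is within Hamming distance $k\vartheta+\sqrt{2k\log(1/\eta)}$ of $G$.

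*Proof.* Let $f$ be the Hamming distance to $G$, and put $u=\sqrt{k\log(1/\eta)/2}$. Since $\nu(f=0)\ge\eta$, McDiarmid's inequality gives $\mathbb E_\nu f\le u$. A coordinatewise coupling gives $\mathbb E_{\nu'}f\le u+k\vartheta$. Now apply McDiarmid's inequality under $\nu'$. ∎

**Lemma A.3** (Bartlett et al., 2005, Theorem 2.1). Let $\mathcal F$ be a countable class of functions into $[-b,b]$, each of variance at most $v$. With probability at least $1-e^{-u}$,

$$
\sup_{f\in\mathcal F}\Big(\mathbb Ef-\frac1n\sum_if(Z_i)\Big)\le4\,\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(Z_i)+\sqrt{\frac{2vu}n}+\frac{8bu}{3n}.
$$

We also use contraction (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). Applying a $\rho$-Lipschitz map, possibly depending on $i$, to each $f(Z_i)$ multiplies the Rademacher average by at most $\rho$.

## B Proofs and Details of Section 3

Put

$$
\Delta_j=\lambda^{\theta_j},\qquad A_j=\Delta_j^{\beta/p},\qquad t_j=|\gamma_j|=8^{-1/\epsilon}\lambda/\Delta_j .
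$$

By (1), $A_j=\lambda^{q^j}A_{j-1}$. Also $\lambda^{\epsilon(1-q^j)}=\Delta_j^{p-\beta}=(\Delta_j/A_j)^p$. Together these give

$$
(t_jA_{j-1})^\epsilon=\frac18\Big(\frac{\lambda^{1-q^j}A_j}{\Delta_j}\Big)^\epsilon=\frac{\Delta_j}{8A_j}. \tag{4}
$$

Let $\psi(x)=1-e^{-\max(x,-1)}$. Round $j$ minimizes $\sum_i\psi\big(t_j(\ell(h,\hat Z_i)-g(\hat Z_i))\big)$, where $g=0$ for $j=1$ and $g=\ell(\hat h_{j-1},\cdot)$ otherwise. The function $\psi$ is $e$-Lipschitz, its range has length $e$, and almost everywhere

$$
|\psi'(x)-1|\le2\min(1,|x|)\le2|x|^\epsilon .
$$

**Lemma B.1.** Fix $j$, a function $g$ with $\|\ell(h^*,\cdot)-g\|_{L_p(\mu)}\le A_{j-1}$, and $h\in\mathcal H$ with $\mathfrak E=\mathfrak E(h)\ge\Delta_j$. Write $t=t_j$ and

$$
\xi(z)=\psi\big(t(\ell(h,z)-g(z))\big)-\psi\big(t(\ell(h^*,z)-g(z))\big).
$$

Then $|\xi|\le e$, $\ \mathbb E_\mu\xi\ge t\mathfrak E/2$, and $\mathbb E_\mu\xi^2\le\lambda^{\epsilon q^j}t\mathfrak E$.

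*Proof.* Let $V=\ell(h^*,\cdot)-g$ and $W=\ell(h,\cdot)-\ell(h^*,\cdot)$. Since $\mathfrak E\ge\Delta_j$ and $\beta\le1$, Assumption 3.1 gives

$$
\|W\|_p\le\mathfrak EA_j/\Delta_j,\qquad \|W\|_p^p\le\mathfrak EA_j^p/\Delta_j .
$$

By Hölder's inequality and (4),

$$
t^\epsilon\,\mathbb E|W||V|^\epsilon\le(tA_{j-1})^\epsilon\|W\|_p\le\frac{\mathfrak E}8,\qquad 
t^\epsilon\,\mathbb E|W|^p\le\lambda^{\epsilon q^j}\frac{\mathfrak E}8 .
$$

Integrating the bound on $\psi'-1$ gives $|\xi-tW|\le2t^p|W|(|V|^\epsilon+|W|^\epsilon)$. Since $\mathbb EW=\mathfrak E$, the bound on the mean follows. Finally, $|\xi|\le e\min(1,t|W|)$. Hence $\xi^2\le e^2t^p|W|^p$, and $e^2<8$ gives the last claim. ∎

**Proof of Theorem 3.2.** Couple $\hat S$ with an i.i.d. sample $(Z_i)$ from $\mu$ so that $\mathbb P(Z_i\ne\hat Z_i)\le\tau$, independently over $i$. By Lemma A.1, with probability at least $1-\delta/2$ the samples differ in at most $2n\tau+\log(2/\delta)$ places.

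Let $s=(1+\epsilon q^r\log(1/\lambda))/7$. Since $s\le e^{4s}/(4e)$ and $4+e<7$, for every $j\le r$ we have

$$
se^{es}\lambda^{\epsilon q^j}\le\frac{e^{7s}\lambda^{\epsilon q^r}}{4e}=\frac14 .
$$

For $\xi$ as in Lemma B.1, it follows that

$$
\mathbb Ee^{-s\xi}\le1-s\,\mathbb E\xi+\tfrac12s^2e^{es}\,\mathbb E\xi^2\le e^{-st\mathfrak E/4}\le e^{-st\Delta_j/4}.
$$

Put $T=nt\Delta_j/8$. By (2),

$$
T\ge14\big(n\tau+\log(2r/\delta)\big)+2L/s .
$$

Markov's inequality and $s\ge1/7$ now give

$$
\mathbb P\Big(\sum_i\xi(Z_i)\le T\Big)\le e^{-sT}\le\frac{\delta e^{-2L}}{2r}.
$$

Take a union bound over $j\le r$, over $h$ with $\mathfrak E(h)\ge\Delta_j$, and over the references $g$. The reference is $g=0$ for $j=1$. For $j\ge2$ it is any $\ell(h',\cdot)$ with $\mathfrak E(h')\le\Delta_{j-1}$. All these references satisfy the hypothesis of Lemma B.1. With probability at least $1-\delta/2$, every such sum exceeds $T$.

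Passing from $(Z_i)$ to $\hat S$ changes each sum by at most $2e(2n\tau+\log(2/\delta))\le T$, so all the sums stay positive. By induction on $j$, round $j$ strictly prefers $h^*$ to every $h$ with $\mathfrak E(h)\ge\Delta_j$. ∎

**Proof of Theorem 3.3.** Condition on the earlier batches, and suppose that the reference of round $j$ satisfies the hypothesis of Lemma B.1. Put $u_0=\log(4r/\delta)$. For $k\ge1$ and $\Delta=2^k\Delta_j$, consider the hypotheses with $\Delta/2<\mathfrak E(h)\le\Delta$.

Their functions $\xi$ have mean at least $t\Delta/4$ and variance at most $t\Delta$. By contraction, their Rademacher average is at most $et\Delta/200$. Apply Lemma A.3 with $u=2^ku_0$, and note that $u/n'\le8^{1/\epsilon}t\Delta/C$. For large $C$, all their empirical means on the coupled clean batch are at least $t\Delta/8\ge t\Delta_j/4$. The failure probabilities sum over $k$ to at most $e^{-u_0}$.

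By Lemma A.1, outside another event of probability $e^{-u_0}$, the shift changes these means by at most $2e(2\tau+u_0/n')<t\Delta_j/4$. Hence $\mathfrak E(\hat h_j)\le\Delta_j$. Induction and a union bound over the rounds finish the proof. ∎

## C Proofs and Details of Section 4

We verify Assumption 3.1 up to an absolute factor. Rescaling the loss then changes only $c$. All $o(\cdot)$ terms are uniform in the other parameters as $n\to\infty$.

### C.1 Proof of Proposition 4.1

Let $\mathcal H$ consist of rows of a Hadamard matrix, viewed as $\pm1$-valued functions. Any two of them differ on half of the domain. Under $\mu_{h^*,a}$, let $X$ be uniform, and let $Y=h^*(X)$ with probability $a$ and $Y=0$ otherwise. Use the loss

$$
\ell(h,(x,y))=a^{\theta-1}(|y|-yh(x)).
$$

Then $h^*$ has zero loss. Every other hypothesis has excess risk $a^\theta$, and its loss has $p$-th moment at most $2a^{\theta\beta}$.

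For (a), take $\lfloor e^L\rfloor$ rows and choose $h^*$ uniformly among them. Let $a=\tau+L/(8n)$, $\mu=\mu_{h^*,a}$ and $\tilde\mu=\mu_{h^*,L/(8n)}$. With probability at least $3/4$, at most $L/2$ labels are nonzero. Condition on the seed, the inputs and the positions of the nonzero labels, which are all independent of $h^*$. The learner then has at most $2^{L/2}$ possible outputs. Its success probability is at most $1/4+2^{L/2}/\lfloor e^L\rfloor\le1/2$.

For (b), take two rows and $a=\log(1/\delta)/(4n)$. All labels vanish with probability at least $e^{-2an}=\sqrt\delta$. For one choice of $h^*$, the learner therefore fails with probability at least $\sqrt\delta/2\ge\delta$. ∎

### C.2 The Scales

In Theorem 4.2, we have $\lambda\le1$ and $n\lambda\ge L/\log n$. Thus (3) implies

$$
L\ge\log(nK)\log^2n. \tag{5}
$$

So $n\lambda\ge\log^2n$ in both Theorems 4.2 and 4.4. Put $\bar\lambda=\lambda/1000$, which is at least $1/n$ for large $n$.

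If $\bar\lambda^{-q^r}<32$, then $\lambda^{\theta_r}\le32\lambda^\theta$, and both theorems follow from Proposition 4.1. From now on assume $\bar\lambda^{-q^r}\ge32$. Then $q>0$ and $r\le\log_2\log n$. Define

$$
a_j=2^{j-r}\bar\lambda^{1-q^j},\qquad d_j=a_j^\theta,\qquad b_j=d_j^{\beta/p}\qquad(0\le j\le r),
$$

and $m_j=\lfloor b_{j-1}/b_j\rfloor$ for $1\le j\le r$. At level $j$, these will be the frequency of informative observations, the excess risk, the $L_p$ distance, and the cycle length.

By (1), both $a_{j-1}/a_j$ and $b_{j-1}/b_j$ are at least $\frac12\bar\lambda^{-q^j}\ge16$. Consequently,

$$
\sum_{j=0}^ra_j<1,\qquad\frac1n\le\bar\lambda\le a_j\le d_j\le b_j^p\le b_j\le1,\qquad a_j\Big(\frac{d_j}{a_j}\Big)^p=b_j^p=d_j^\beta, \tag{6}
$$

$$
\sum_{j=1}^r\frac{a_j}{m_j}\le5\bar\lambda,\qquad\prod_{j=1}^rm_j\le n,\qquad\sum_{i>j}(m_ib_i)^p\le2b_j^p,\qquad d_r\ge\frac{\lambda^{\theta_r}}{1000}. \tag{7}
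$$

For the first inequality in (7), use $m_j\ge\frac{15}{32}\bar\lambda^{-q^j}$ and sum the geometric series.

### C.3 Round Elimination

The following construction is used for Theorems 4.2 and 5.2(b).

Let $U=(U_0,\dots,U_r)$ be independent finite-valued random variables, called *digits*. Let $Y_j$ be a function of $U_j$. Let $\varphi$ map digit strings to a set $\mathcal V$ with $|\mathcal V|\le n^2$. Assume that, for $1\le j\le r$ and all values of the conditioning variables,

$$
\mathrm{TV}\Big(\mathrm{Law}\big(\varphi(U)\mid U_0,\dots,U_{j-2},Y_j\big),\ \mathrm{Law}\big(\varphi(U)\mid U_0,\dots,U_{j-2}\big)\Big)\le\vartheta_j. \tag{8}
$$

Thus the unknown digit $U_{j-1}$ masks the dependence of $\varphi(U)$ on $Y_j$.

**The sample.** Let $D=n^4$. Draw independent copies $U^*(x)$ of $U$ for $x\in[D]$, and put $h^*(x)=\varphi(U^*(x))$. A training observation is $(X,J,Y)$, where $X$ is uniform on $[D]$. Independently of $X$, we take $J=j$ with probability $a_j$ for $0\le j\le r$, and then $Y=Y_j^*(X)$. With the remaining probability the observation is *blank*, meaning $J=\bot$ and $Y=0$.

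**The class.** Let $N=nK$ and $N_j=N^{r+1-j}$. A *level-$j$ decoy* is a function

$$
x\mapsto\varphi\big(U_0^*(x),\dots,U_{j-1}^*(x),U_j'(x),\dots,U_r'(x)\big),
$$

where the primed digits are drawn afresh for each decoy and each $x$. For $1\le j\le r$, let $\mathcal B_j$ be a list of $N_j$ level-$j$ decoys. Let $\mathcal B_{r+1}=\{h^*\}$. Put

$$
\rho_j=3na_j\vartheta_j+\sqrt{6na_jr\log N},\qquad R_j=\sum_{i=j}^r\rho_i,\qquad R_{r+1}=0 .
$$

Let $\mathcal H_j\subset\mathcal V^{[D]}$ consist of all functions within Hamming distance $R_j$ of a member of $\mathcal B_j$. The class is $\mathcal H=\bigcup_{j=1}^{r+1}\mathcal H_j$.

**Its size.** Counting Hamming balls gives

$$
\log|\mathcal H|\le\log(r+1)+r\log N+7R_1\log n .
$$

The first two terms are $o(L)$ by (5). Since $a_j\le\lambda^{1-q}$ for $j\ge1$, condition (3) bounds the sum of the square roots in $R_1$ by

$$
\sqrt6\,r^{3/2}L/\log^{3/2}n=o(L/\log n).
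$$

We use the construction in two cases. In the first, all $\vartheta_j=0$. In the second, $\vartheta_j=4/m_j$ and $\tau\le\lambda/2$, and then (7) gives

$$
\sum_j3na_j\vartheta_j\le60n\bar\lambda\le0.12\,L/\log n .
$$

In either case, for large $n$,

$$
\log|\mathcal H|\le L,\qquad R_1\le n,\qquad\sum_jN_j\le e^n. \tag{9}
$$

**What the learner can know.** Let $\mathcal G_j$ be the $\sigma$-field generated by the sample, the seed, the arrays $U_0^*,\dots,U^*_{j-2}$, and the fresh digits of $\mathcal B_1,\dots,\mathcal B_{j-1}$. It determines $\mathcal H_1,\dots,\mathcal H_{j-1}$.

Let $O_j=\{X_i:J_i=j\}$. Let $E$ be the event that the $X_i$ are distinct and $|O_j|\le3na_j$ for all $j\in[r]$. By Lemma A.1,

$$
\mathbb P(E^c)\le n^{-2}+re^{-n\bar\lambda}=o(1).
$$

**Lemma C.1.** Let $1\le j\le r$, and let $F$ be a $\mathcal G_j$-measurable objective. On $E$,

$$
\mathbb P\Big(\min_{\mathcal H_{j+1}}F<\min_{\mathcal H_j}F\ \Big|\ \mathcal G_j\Big)\le\frac3N .
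$$

*Proof.* Condition on $\mathcal G_j$, and also on $U^*_{j-1}(x)$ for all $x\notin O_j$. The remaining digits are still independent. Since the inputs are distinct, $U^*_{j-1}(x)$ keeps its original law for $x\in O_j$. The digit $U_j^*(x)$ keeps its original law for $x\notin O_j$, and is conditioned on $Y^*_j(x)$ for $x\in O_j$.

Fix one entry $f_0$ of the list $\mathcal B_{j+1}$, and let $f_1,\dots,f_{N_j}$ be the entries of $\mathcal B_j$. Split each function as $f_i=(v_i,\omega_i)$, its values on and off $O_j$. The preceding paragraph gives two facts:

1. The variables $\omega_0,\dots,\omega_{N_j}$ are i.i.d., and are jointly independent of $(v_0,\dots,v_{N_j})$.
2. The vector $v_0$ has a product law $\nu$, and every $v_i$ with $i\ge1$ has the same product law $\nu'$. By (8), corresponding marginals of $\nu$ and $\nu'$ are within $\vartheta_j$.

The $v_i$ depend on one another, but we use only their individual laws.

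Let $\Phi(f)$ be the minimum of $F$ over the Hamming ball of radius $R_{j+1}$ around $f$. Put $\eta=1/N_j$ and define the quantile

$$
Q(\omega)=\min\{u:\ \nu(\Phi(\cdot,\omega)\le u)\ge\eta\}.
$$

Let $I$ be the first index minimizing $Q(\omega_i)$ over $i\ge1$. Each of the following statements fails with probability at most $\eta$.

- We have $Q(\omega_0)\le\Phi(f_0)$. This follows from the definition of $Q$ and the independence of $v_0$ and $\omega_0$.
- We have $Q(\omega_I)\le Q(\omega_0)$. This follows from the exchangeability of the $\omega_i$.
- Some $v$ within distance $\rho_j$ of $v_I$ satisfies $\Phi(v,\omega_I)\le Q(\omega_I)$. To see this, condition on all the $\omega_i$. Then $v_I\sim\nu'$, and the set of $v$ satisfying the inequality has $\nu$-measure at least $\eta$. Lemma A.2 applies.

When all three hold, the ball of radius $R_{j+1}$ around $(v,\omega_I)$ lies in $\mathcal H_j$. Therefore

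$$
\min_{\mathcal H_j}F\le\Phi(v,\omega_I)\le Q(\omega_I)\le Q(\omega_0)\le\Phi(f_0).
$$

A union bound over the $N_{j+1}$ choices of $f_0$ gives failure probability at most $3N_{j+1}/N_j=3/N$. ∎

**Proposition C.2.** For every $(r,K)$-learner there is a $\mathcal G_{r+1}$-measurable predictor $\tilde h$ with $\mathbb P(\hat h\ne\tilde h)=o(1)$. Given $\mathcal G_{r+1}$, the digits $U_r^*(x)$ at unsampled points are independent copies of $U_r$.

*Proof.* Using the tie-breaking order, we may assume that every objective is injective on $\mathcal V^{[D]}$. Consider a modified execution in which the training runs of round $j$ minimize only over $\mathcal H_1\cup\dots\cup\mathcal H_j$. By induction, its objectives in round $j$ are $\mathcal G_j$-measurable, and its output $\tilde h$ is $\mathcal G_{r+1}$-measurable.

An objective $F$ of round $j$ is $\mathcal G_i$-measurable for all $i\ge j$. Apply Lemma C.1 at each of these levels. Outside an event of probability at most $\mathbb P(E^c)+3r^2K/N=o(1)$, every objective of every round $j$ satisfies

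$$
\min_{\mathcal H_j}F\le\min_{\mathcal H_{j+1}}F\le\dots\le\min_{\mathcal H_{r+1}}F .
$$

Every modified answer is then the true minimizer over $\mathcal H$, so the two executions coincide. The last claim holds because $\mathcal G_{r+1}$ involves $U_r^*$ only at sampled points. ∎

### C.4 Proof of Theorem 4.2

For $j\in[r]$, let $\sigma_j$ be a uniform sign and let $w_j$ be uniform on $[m_j]$, all independent. Take

$$
U_0=w_1,\qquad U_j=(\sigma_j,w_{j+1})\quad(1\le j<r),\qquad U_r=\sigma_r .
$$

Let $Y_0=0$, and $Y_j=\sigma_j$ for $j\ge1$. Let $\mathcal V=\prod_{j=1}^r\{0,\dots,m_j+1\}$, which has at most $n^2$ elements by (7). For $h=(h_1,\dots,h_r):[D]\to\mathcal V$, define

$$
\ell(h,(x,j,y))=\frac{d_j}{a_j}\big(m_j+1-yh_j(x)\big)\qquad(j\in[r]).
$$

The loss is zero when $j\in\{0,\bot\}$. Let $\tilde\mu$ be the training distribution of Section C.3. We choose $\varphi$ and $\mu$ according to the size of the shift.

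*Case $\tau\le\lambda/2$.* Take $\varphi_j=w_j+\sigma_j$ and $\mu=\tilde\mu$, and put $\chi_j\equiv1$. Given $U_0,\dots,U_{j-2}$, the coordinates of $\varphi$ are independent and $w_j$ is uniform. Conditioning on $\sigma_j$ changes only the law of $\varphi_j$, and changes it by $1/m_j$ in total variation. Hence (8) holds with $\vartheta_j=4/m_j$.

*Case $\tau>\lambda/2$.* Take $\varphi_j=w_j+\sigma_j$, reduced modulo $m_j$ into $[m_j]$. Then (8) holds with $\vartheta_j=0$. Put $\chi_j(x)=\mathbf 1\{1<w_j^*(x)<m_j\}$. Obtain $\mu$ from $\tilde\mu$ by making the observation $(x,j,y)$ blank whenever $j\in[r]$ and $\chi_j(x)=0$. Then

$$
\mathrm{TV}(\mu,\tilde\mu)=\frac1D\sum_x\sum_{j=1}^ra_j(1-\chi_j(x)).
$$

By (7), this has mean at most $10\bar\lambda$. By Hoeffding's inequality, it is at most $11\bar\lambda\le\tau$ with probability $1-o(1)$.

The rest of the proof treats both cases together.

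**Excess risk.** For every $h$,

$$
\mathrm R(h,\mu)-\mathrm R(h^*,\mu)=\frac1D\sum_x\sum_{i=1}^rd_i\,\chi_i(x)\,\sigma_i^*(x)\big(h_i^*(x)-h_i(x)\big).
$$

Each inner sum has absolute value at most $\sum_i(m_i+1)b_i\le2$. A level-$j$ decoy agrees with $h^*$ in the coordinates $i<j$. For $i\ge j$, the sign $\sigma_i^*(x)$ is independent of $(w_i^*(x),h_i(x))$. The inner sums are therefore i.i.d. over $x$, with mean

$$
\sum_{i\ge j}d_i\,\mathbb E\chi_i\ge\tfrac78d_j .
$$

By Hoeffding's inequality, a downward deviation of $d_j/4$ has probability at most $e^{-Dd_j^2/128}\le e^{-n^2/128}$. By (9), we can take a union bound over all decoys. Changing at most $n$ values changes the risk by at most $4n^{-3}$. Thus, with probability $1-o(1)$, the function $h^*$ is the unique risk minimizer in $\mathcal H$, and

$$
\mathfrak E(h)\ge d_j/2\qquad\text{for all }h\in\mathcal H_j,\ j\le r. \tag{10}
$$

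**Assumption 3.1.** By (6) and (7), every $h$ satisfies

$$
\mathbb E_\mu\ell(h,Z)^p\le\sum_i(3m_ib_i)^p\le18 .
$$

A level-$j$ decoy has $|h_j(x)-h_j^*(x)|\le2$ wherever $\chi_j(x)=1$. Hence, for $h\in\mathcal H_j$ with $j\le r$,

$$
\begin{aligned}
\mathbb E_\mu|\ell(h,Z)-\ell(h^*,Z)|^p
&=\frac1D\sum_x\sum_i\chi_i(x)\,b_i^p\,|h_i(x)-h_i^*(x)|^p\\
&\le4b_j^p+4b_j^p+4n^{-3}\le9d_j^\beta .
\end{aligned}
$$

The three terms come from coordinate $j$, the later coordinates, and the changed values. On the event (10), the right side is at most $18\,\mathfrak E(h)^\beta$.

**Failure of the learner.** Given $\mathcal G_{r+1}$, the value $h_r^*(x)$ at each unsampled point is independently uniform on two distinct numbers. Hence $\mathbb P(\tilde h=h^*)\le2^{-(D-n)}$.

By Proposition C.2, (9) and (10), with probability $1-o(1)$ the instance is admissible and $\mathfrak E(\hat h)\ge d_r/2$. Averaging over the random instance gives a fixed admissible instance on which this occurs with probability at least $1/2$. The last inequality in (7) completes the proof. ∎

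### C.5 Proof of Corollary 4.3

Condition (3) holds for large $n$, so Theorem 4.2 gives the lower bound in (a). For the upper bound, use $\delta=1/4$ and $\lambda=C'(\tau+L/(n\log n))$, where $C'$ is large depending on $\epsilon,\beta,r,\alpha$. If $\lambda>1$, the bound follows from $\mathfrak E\le1$. If $\tau\ge L/n$, then (2) is immediate. Otherwise $\log(1/\lambda)\ge\frac12(1-\alpha)\log n$ for large $n$, and (2) again holds.

For the upper bound in (b), take $\lambda=CL/n$. The stated $r$ satisfies $q^r\le1/\log n$, so $\lambda^{\theta_r}\le e\lambda^\theta$.

Conversely, suppose that $\mathfrak M_{r,K}\le(L/n)^\theta\log^{O(1)}n$. The constants in Theorem 4.2 do not depend on $r$, so

$$
n^{(1-\alpha)\theta q^r}\le\log^{O(1)}n .
$$

Hence $q^r=O(\log\log n/\log n)$, which is the claimed bound on $r$. ∎

### C.6 Proof of Theorem 4.4

Use the scales of Section C.2. Let $\mathcal U=\prod_{j=1}^r\mathbb Z_{m_j}$, so that $|\mathcal U|\le n$. An observation is either blank, with zero loss, or a pair $(j,x)$ with $x\in\mathbb Z_{m_j}$ and

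$$
\ell(h,(j,x))=\frac{d_j}{a_j}\langle h_j+x\rangle .
$$

Here $\langle\cdot\rangle$ denotes the residue in $\{0,\dots,m_j-1\}$. Let $\bar\mu$ give each pair $(j,x)$ mass $a_j/m_j$, and give the rest to the blank observation. All predictors have the same risk under $\bar\mu$.

**The instances.** Given $h^*$, define $x_j^*$ by $\langle h_j^*+x_j^*\rangle=m_j-1$. Obtain $\mu$ from $\bar\mu$ by dividing the mass of each $(j,x_j^*)$ by $n$ and moving the difference to the blank observation. Then

$$
\mathrm R(h,\mu)-\mathrm R(h^*,\mu)=\Big(1-\frac1n\Big)\sum_i\frac{d_i}{m_i}\big(m_i-1-\langle h_i+x_i^*\rangle\big)\ge0 .
$$

Call $h$ a *$j$-successor* of $h^*$ if $h_i=h_i^*$ for $i<j$ and $h_j=h_j^*+1$. Such an $h$ has excess risk at least $d_j/2$. By (6) and (7),

$$
\mathbb E_\mu|\ell(h,Z)-\ell(h^*,Z)|^p\le b_j^p+\frac{(m_jb_j)^p}n+2b_j^p\le4d_j^\beta .
$$

Also $\mathbb E_\mu\ell(h^*,Z)^p\le2$. Thus any class consisting of $h^*$ and some of its successors is admissible, and the learner fails on it unless it outputs $h^*$.

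**An adversary.** Fix any sample and seed. In round $j$, the coordinates $h_1^*,\dots,h_{j-1}^*$ have already been chosen. Let $g^j$ minimize the submitted objective over all elements of $\mathcal U$ with this prefix. Answer with the best of $g^1,\dots,g^j$. If $j<r$, set $h_j^*=g_j^j-1$.

After the last round, set $h_r^*=g^r_r-1$ if the learner outputs $g^r$, and set $h^*=g^r$ otherwise. Let $\mathcal H=\{g^1,\dots,g^r,h^*\}$. Everything chosen after round $j$ has the prefix used in that round, so every answer was the true minimizer over $\mathcal H$. Every element other than $h^*$ is a successor of $h^*$, and the output is not $h^*$.

**Change of measure.** There are at most $n^{r+1}$ such instances. For one of them, the learner therefore fails with probability at least $n^{-r-1}$ when the sample is drawn from $\bar\mu$. Fix that instance.

Let $M$ count the observations that equal some $(j,x_j^*)$. By Lemma A.1 and (7), outside an event of $\bar\mu^{\otimes n}$-probability $n^{-r-2}$,

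$$
M\le M_0:=10n\bar\lambda+(r+2)\log n .
$$

The density of $\mu^{\otimes n}$ with respect to $\bar\mu^{\otimes n}$ is at least $n^{-M}$. The failure probability under $\mu$ is thus at least $\frac12n^{-r-1-M_0}$. This exceeds $\delta$ for large $n$, because $10n\bar\lambda\log n=\log(1/\delta)/100$ and $r\log^2n=o(\log(1/\delta))$. ∎

## D Proofs and Details of Section 5

**Proof of Theorem 5.2(a).** The loss $\ell(h,(x,y))=h(x)^2-2yh(x)+2|y|$ is nonnegative and has $L_p$ norm at most $5$. Its excess risk is $\|h-h^*\|_2^2$. Moreover,

$$
|\ell(h,Z)-\ell(h^*,Z)|\le|h(X)-h^*(X)|\,(2+2|Y|).
$$

Conditioning on $X$ and using $p\le2$, the $p$-th moment of this difference is at most $16\|h-h^*\|_2^p$. So Assumption 3.1 holds with $\beta=p/2$ after the stated rescaling, and Theorem 3.2 applies. ∎

**Proof of Theorem 5.2(b).** Suppose first that $\bar\lambda^{-q^r}<32$. In the proof of Proposition 4.1(a), multiply the hypotheses by $a^{\epsilon/p}$ and the labels by $a^{-1/p}$. Assumption 5.1 then holds, and distinct hypotheses are at squared distance $2a^\theta$. Any function is at squared distance less than $a^\theta/2$ from at most one of them, so the same counting argument proves the claim.

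Otherwise, use Sections C.2 and C.3. Since $\beta=p/2$, we have $b_j^p=a_j^\epsilon$ and $b_j^2=d_j$. For $0\le j\le r$, put $s_j=2^{j-r-1}b_j$, and take

$$
U_j\text{ uniform on }\tfrac1n\mathbb Z\cap[-s_j,s_j],\qquad Y_j=\frac{U_j}{a_j},\qquad\varphi(U)=\sum_{j=0}^rU_j,\qquad\mathcal V=\tfrac1n\mathbb Z\cap[-1,1].
$$

Let $\mu=\tilde\mu$. For every realization of the digits,

$$
\mathbb E[Y\mid X=x]=\sum_jU_j^*(x)=h^*(x),\qquad
\mathbb E[|Y|^p\mid X=x]\le\sum_ja_j^{-\epsilon}s_j^p\le1 .
$$

Thus Assumption 5.1 holds, and $X$ is uniform on $[D]$ in every instance. Revealing $J$ as well as $(X,Y)$ can only help the learner.

To check (8), fix all digits except $U_{j-1}$. Then $\varphi(U)$ is uniform on at least $ns_{j-1}$ consecutive grid points. Changing $U_j$ moves this block by at most $2ns_j$ places. The total variation distance is therefore at most

$$
\frac{2s_j}{s_{j-1}}=\frac{4b_j}{b_{j-1}}\le\frac4{m_j}.
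$$

Averaging gives (8) with $\vartheta_j=4/m_j$, so (9) and Proposition C.2 apply.

Condition on $\mathcal G_{r+1}$. At each unsampled point, $h^*(x)-\tilde h(x)$ is a constant plus an independent copy of $U_r$. Since $ns_r\ge\sqrt n/2$, for large $n$ its absolute value is at least $s_r/4$ with probability at least $1/2$. By Hoeffding's inequality, with probability $1-o(1)$ this happens at $D/4$ or more points. Hence, with probability $1-o(1)$,

$$
\|\hat h-h^*\|_{L_2(\mu)}^2\ge\frac{s_r^2}{64}=\frac{d_r}{256}\ge c\lambda^{\theta_r}.
$$

Averaging over the random instance completes the proof. ∎
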